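\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\TDP}{\mathrm{TDP}}
\newcommand{\Bin}{\mathrm{Bin}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Distributed Multiple Testing With an Unknown Null:\\
The Exact Trade-off Between Communication and Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study false discovery rate (FDR) control in a network of many small nodes that share a completely unknown null distribution. No parametric form, symmetry, or null sample is available. The proportion of nulls varies across nodes but cannot be estimated at any of them. We determine exactly how much power a given amount of communication provides when the alternative distribution is common. Let $\lambda\to0$ be the mean number of true alternatives per node, let each node hold at least $2k-1$ statistics, and let the center poll $B$ nodes, where $\lambda^{-(2k-1)}\ll B\lesssim\lambda^{-(2k+1)}$. The best power at FDR level $\alpha$ is then that of the global Benjamini--Hochberg procedure that knows the null and uses the test size $(\alpha-\rho_k)/(1-\rho_k)$. Here $\rho_k$ is the smallest zero of the $k$-th orthogonal polynomial for the law of the normalized local proportions of alternatives. A one-shot algorithm, in which each polled node sends one order statistic, attains this power and controls the FDR in finite samples. The converse covers interactive protocols with unlimited message length, and for a full budget it covers all centralized procedures.
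\end{abstract}

\section{Introduction}

The Benjamini--Hochberg (BH) procedure \cite{BH} needs all p-values in one place, and moving them across a large network, as the QuTE algorithm does \cite{QuTE}, is expensive. Pournaderi and Xiang \cite{PX} observed that this is unnecessary when the nodes differ only in their proportions of true nulls. The global BH threshold is then asymptotically a local BH threshold at an adjusted test size, and two numbers per node suffice to find the adjustment. Later work allows heterogeneous alternatives \cite{PXj} and gives finite-sample FDR control \cite{SF,P26}.

These methods start from calibrated p-values, and the distribution-free methods of \cite{DF} require sign-symmetric null statistics. In large-scale problems the nominal null is often wrong \cite{Efron}. The usual remedies need a parametric family for the null \cite{Efron,RV}, symmetry \cite{AC}, or a reference sample of nulls \cite{Bates,MR,GZ}. A contaminated reference sample costs power, which \cite{BSR} recovers by labeling some of its points. Large samples with different contamination rates can be unmixed \cite{SBH}. None of this applies to a network of identical sensors with unknown noise, in which each sensor makes a few measurements and almost never sees a signal. Can such a network attain the global BH performance, and how much must it communicate?

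We answer both questions in the mixture model of \cite{PX}, with the null made unknown. The information lies in coincidences. Nodes that hold $j$ extreme statistics reveal the $j$-th moment of the local proportions of alternatives. These moments show how quiet some nodes must be, without showing which ones, and this bounds the null from above. Let $\nu$ be the law of the local proportions of alternatives, scaled to have mean one, and let $\lambda$ be the mean number of alternatives per node. Our results are as follows.
\begin{itemize}
\item A one-shot algorithm controls the FDR in finite samples, for every null distribution and every collection of stochastically smaller alternatives (Theorem~\ref{th:valid}).
\item When $\lambda\to0$, the optimal power is a step function of the number $B$ of polled nodes. Step $k$ is reached exactly when $B\lambda^{2k-1}\to\infty$ and the nodes hold at least $2k-1$ statistics. Its height is the power of the global BH procedure at size $(\alpha-\rho_k)/(1-\rho_k)$, where $\rho_k$ is the smallest zero of the $k$-th orthogonal polynomial of $\nu$ (Theorems~\ref{th:ach} and~\ref{th:conv}, Corollary~\ref{cor}).
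\item When $\lambda\asymp1$ and $\nu$ has a density bounded above and below on an interval starting at zero, the best common threshold loses $\Theta((\log\log B/\log B)^2)$ of the test size (Theorem~\ref{th:rate}).
\end{itemize}
For example, suppose that rare signals fall evenly on an unknown half of the nodes. Three statistics per node and $B\gg\lambda^{-3}$ then give the full power of the global BH procedure. With $B=O(\lambda^{-3})$, no valid protocol reliably finds a positive fraction of the signals, however strong they are.

To our knowledge this trade-off has not been studied, but several of our tools are known. Moment matrices and quadrature were applied to mixtures in \cite{Lindsay,ML}, and groups of $2k-1$ observations identify $k$-component nonparametric mixtures \cite{VS}. Optimizing over a confidence set of mixing laws follows \cite{IW}, simultaneous bounds on false discoveries go back to \cite{GW04}, and lower bounds by moment matching are standard \cite{WY}. Roquain and Verzelen \cite{RV} prove impossibility results for FDR control by confusing two nulls in a parametric family. Coincidences are used with unknown nulls in \cite{ZN} for a different task, that of finding signals shared between studies.

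Section~II gives the setting. Section~III contains the algorithm, its analysis, and the converse, and Section~IV works out examples. Technical lemmas are in the appendix.

\section{Background and Problem Settings}

\subsection{Multiple Testing and False Discovery Rate Control}

Suppose that $m$ hypotheses are tested and $m_1$ of the nulls are false. Let $R$ be the number of rejections, $V$ the number of false rejections, and $S=R-V$. We write
\[
\FDP=\frac{V}{R\vee1},\qquad \FDR=\E(\FDP),\qquad \TDP=\frac{S}{m_1\vee1}.
\]
The symbols $R(t)$ and $V(t)$ refer to the rule that rejects all statistics not exceeding $t$. Given p-values, the BH procedure of size $a$ uses the largest $t$ with $mt=aR(t)$.

Rejecting everything with probability $\alpha$, and nothing otherwise, controls the FDR and has $\E(\TDP)\approx\alpha$. For this reason, as in \cite{RV}, we measure power by the TDP that is reached with high probability.

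\subsection{Distributed Testing With an Unknown Null: Problem Setting}

There are $N$ nodes with $n$ real statistics each, so $m=Nn$. Small values are evidence against the null.

\begin{assumption}\label{as:model}
The pairs $(X^{(i)}_l,H^{(i)}_l)$, $i\le N$, $l\le n$, are independent. At node $i$, the indicator $H^{(i)}_l$ of a true alternative equals one with probability $r_1^{(i)}=1-r_0^{(i)}$. The CDF of $X^{(i)}_l$ is $F_0$ under the null and $F_i$ under the alternative, where $F_i\ge F_0$ pointwise.
\end{assumption}

All of $F_0$, $F_i$, and $r_1^{(i)}$ are unknown. The statistics at node $i$ have CDF $G_i=r_0^{(i)}F_0+r_1^{(i)}F_i\ge F_0$.

In a \emph{protocol with budget $B\le N$}, a center polls $B$ nodes. Each choice may depend on shared randomness and on earlier replies. A polled node may send anything, including all its data, and the other nodes send nothing. The center may broadcast anything. Every node then decides on its own hypotheses from its data, the broadcast, and the randomness. Since a reply costs at least one bit, a lower bound on $B$ is also a lower bound on uplink bits. The case $B=N$ contains every centralized procedure. A protocol is \emph{valid} if $\FDR\le\alpha$ under every model in Assumption~\ref{as:model}, where $\alpha\in(0,1)$ is fixed.

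Power is evaluated under a common alternative, as in \cite{PX}. Limits are taken as $m\to\infty$, and $N,n,B,\eps,F_0,F$ may depend on $m$.

\begin{assumption}\label{as:power}
$F_0$ is continuous and $X^{(i)}_l=F_0^{-1}(P^{(i)}_l)$. The unobserved p-value $P^{(i)}_l$ has the uniform CDF $U$ under the null, and a continuous concave CDF $F$ on $[0,1]$, with $F(0)=0$, under the alternative. The proportions are $r_1^{(i)}=\eps W_i$, where the $W_i$ are i.i.d.\ from a fixed law $\nu$ on $[0,M]$ with mean one. Finally,
\[
\eps\to0,\qquad \lambda:=n\eps=O(1),\qquad s:=m\eps\to\infty .
\]
\end{assumption}

Assumption~\ref{as:model} then holds conditionally on the $W_i$, and $m_1/s\to1$ in probability. Let $G=(1-\eps)U+\eps F$. Following \cite{GW02,PX}, the asymptotic threshold and power of the global BH procedure of size $a\in[0,1)$, run on the true p-values, are
\[
\tau(a)=\max\{t\in[0,1]:t\le aG(t)\},\qquad \Pi(a)=F(\tau(a)).
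\]
Put $t=\tau(a)$ and $\theta=G(t)$, so that $t=a\theta$. On the p-value scale $G_i=U+W_i(G-U)$, and hence
\begin{equation}\label{eq:match}
G_i(t)=\theta\,\{a+(1-a)W_i\},\qquad \eps\,\Pi(a)\le\theta\le\frac{\eps}{1-a}.
\end{equation}
The first relation is the matching identity of \cite{PX}, whose local test size is $t/G_i(t)$. We use it in the opposite direction. Since $F_0\le\min_iG_i$, evidence that some node has $W_i\le\rho$ shows that the FDP at $t$ is at most about $a+(1-a)\rho$. We will see that the best $\rho$ obtainable from $2k-1$ moments of $\nu$ is
\begin{equation}\label{eq:rho}
\rho_k=\inf\left\{\frac{\int w\,q(w)^2\,\nu(dw)}{\int q(w)^2\,\nu(dw)}:\ q\text{ a polynomial},\ \deg q<k,\ \int q^2d\nu>0\right\}.
\end{equation}
We have $1=\rho_1\ge\rho_2\ge\cdots$. If $\nu$ has at most $k$ support points, then $\rho_k=\min\supp\nu$. Otherwise $\rho_k$ is the smallest eigenvalue of the $k\times k$ Jacobi matrix of $\nu$, which is the smallest zero of its orthogonal polynomial of degree $k$. When $\rho_k<\alpha$, we define
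\[
a_k=\frac{\alpha-\rho_k}{1-\rho_k}.
\]

\section{Distributed BH With an Unknown Null}

\subsection{Algorithm}

The inputs are $\alpha$, $B$, and $\delta\in(0,\alpha)$. Set $h=\log(6/\delta)$ and
\[
b_j=\Big\lfloor\frac{B}{j(j+1)}\Big\rfloor,\qquad
z_j(y)=3+\sqrt{h+j+2\log(2+\sqrt y)}.
\]
For a probability measure $\mu$ on $[0,1]$, let $\psi_j(\mu)=\int\Pb\{\Bin(n,g)\ge j\}\,\mu(dg)$.

\begin{itemize}\setlength\itemsep{0.5em}
\item[(1)] \textbf{Collect order statistics}: The center draws, uniformly at random, disjoint groups of nodes of sizes $b_1,\dots,b_n$. Each node in group $j$ sends its $j$-th smallest statistic. Let $Z_j(t)$ be the number of replies from group $j$ that are at most $t$.

\item[(2)] \textbf{Certify a global threshold}: Call $\mu$ \emph{plausible at $t$} if
\[
\Big|\sqrt{Z_j(t)}-\sqrt{b_j\psi_j(\mu)}\Big|\le z_j(Z_j(t)),\qquad 1\le j\le n.
\]
With the supremum and infimum taken over plausible $\mu$, let
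\[
u=m\sup_\mu\,\min\supp\mu,\qquad v=m\inf_\mu\int g\,\mu(dg).
\]
The center \emph{accepts} $t$ if some $\mu$ is plausible and
\begin{equation}\label{eq:accept}
\sqrt u+z_0(u)\le\sqrt{\alpha-\delta}\,\big(\sqrt v-z_0(v)\big).
\end{equation}
It broadcasts the supremum $\hat\tau$ of the accepted thresholds, with $\hat\tau=-\infty$ if there are none.

\item[(3)] \textbf{Reject locally}: Each of the $N$ nodes rejects the hypotheses whose statistics are smaller than $\hat\tau$.
\end{itemize}

\begin{remark}
Up to error margins, \eqref{eq:accept} asks that the quietest node fall below $t$ at most $\alpha$ times as often as the average node. The constraints are linear in $\mu$, and they change only at the received values. The algorithm does not use $k$, $\nu$, or $\eps$. Its decisions depend only on ranks, so under Assumption~\ref{as:power} we may analyze it with $F_0=U$.
\end{remark}

\subsection{Finite-Sample FDR Control}

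Let $\mu_t$ be the empirical law of $G_1(t),\dots,G_N(t)$, so that $\E Z_j(t)=b_j\psi_j(\mu_t)$. Let $\Ec$ be the event that, for all $t$,
\begin{equation}\label{eq:event}
\Big|\sqrt{Z(t)}-\sqrt{\E Z(t)}\Big|\le z_j\big(Z(t)\wedge\E Z(t)\big)
\end{equation}
holds for $Z=Z_j$, $1\le j\le n$, and holds with $j=0$ for $Z=R$ and $Z=V$. Under Assumption~\ref{as:power}, these expectations are conditional on the $W_i$.

\begin{theorem}\label{th:valid}
Under Assumption~\ref{as:model}, $\Pb(\Ec)\ge1-\delta$, and the algorithm has $\FDP\le\alpha-\delta$ on $\Ec$. In particular, it is valid for all $N$, $n$, and $B$.
\end{theorem}

\begin{proof}
Each process in \eqref{eq:event} satisfies
\begin{equation}\label{eq:mgf}
\E e^{xZ(t)}\le\exp\{(e^x-1)\,\E Z(t)\},\qquad x\in\mathbb R .
\end{equation}
For $R$ and $V$ this holds because they are sums of independent indicators. For $Z_j$, let $\pi_i=\Pb\{\Bin(n,G_i(t))\ge j\}$. The left side is the average of $\prod_{i\in A}\{1+\pi_i(e^x-1)\}$ over all sets $A$ of size $b_j$. By Maclaurin's inequality it is at most $\{1+\psi_j(\mu_t)(e^x-1)\}^{b_j}$, which gives \eqref{eq:mgf}. Lemma~\ref{lem:conc} in the appendix now yields $\Pb(\Ec^c)\le2e^{-h}(2+\sum_{j\ge1}e^{-j})\le\delta$.

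On $\Ec$, the law $\mu_t$ is plausible at every $t$. Therefore $\E V(t)\le mF_0(t)\le m\min_iG_i(t)\le u$ and $\E R(t)\ge v$. By \eqref{eq:event},
\[
\sqrt{V(t)}\le\sqrt u+z_0(u),\qquad \sqrt{R(t)}\ge\sqrt v-z_0(v).
\]
The second bound is trivial if $R(t)\ge v$, and otherwise it follows from $z_0(R(t))\le z_0(v)$. Thus $V(t)\le(\alpha-\delta)R(t)$ at every accepted $t$.

The accepted set is a finite union of intervals that are open on the right. If anything is rejected, the rejection set therefore equals $\{X^{(i)}_l\le t\}$ for some accepted $t<\hat\tau$. Hence $\FDP\le\alpha-\delta$ on $\Ec$, and $\FDR\le\alpha$.
\end{proof}

\begin{remark}
It is enough that Assumption~\ref{as:model} holds given some latent variable. The theorem therefore allows a random distortion of the null that is shared by the network, such as the common factor of equicorrelated Gaussian statistics in one-sided testing.
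\end{remark}

\subsection{Asymptotic Comparison With the Global BH}

We first show that every plausible law has nearly the correct weighted moments. Below, $c$ and $C$ denote positive constants that may change from line to line.

\begin{lemma}\label{lem:mom}
Let $M\ge1$ and $d=2k-1\le n$. Suppose that $\theta\in(0,1]$, $n\theta\le M$, and $G_i(t)\le M\theta$ for all $i$. Put $c_j=\binom nj\theta^j$. There is a constant $C_0$, depending only on $M$, such that if
\[
\Delta:=C_0^k\,h\,\big(B\min\{1,c_d\}\big)^{-1/4}\le1,
\]
then on $\Ec$ every $\mu$ that is plausible at $t$ satisfies
\begin{align}
\Big|\int(g/\theta)^l(1-g)^{n-d}\,(\mu-\mu_t)(dg)\Big|&\le\Delta,\qquad 0\le l\le d,\label{eq:momA}\\
\int(g/\theta)\,(\mu-\mu_t)(dg)&\ge-\Delta-C_0^k\frac{(n\theta)^d}{(2k)!}.\label{eq:momB}
\end{align}
\end{lemma}

\begin{proof}
For $1\le j\le n$, write $y=b_j\psi_j(\mu_t)$ and $y'=b_j\psi_j(\mu)$. On $\Ec$ we have $\sqrt{Z_j(t)}\le\sqrt y+z_j(y)$. Since $x\mapsto2\log(2+x)$ is $1$-Lipschitz on $[0,\infty)$, this gives $z_j(Z_j(t))\le2z_j(y)$. Hence $|\sqrt{y'}-\sqrt y|\le3z_j(y)$. For any $Y\ge y\vee1$ we have $z_j(y)\le C\sqrt{h+j}\,Y^{1/4}$, and so
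\begin{equation}\label{eq:yy}
|y'-y|\le C(h+j)Y^{3/4}.
\end{equation}

Fix $0\le j\le d$. The sequence $(c_j)$ is log-concave with $c_0=1$, so $c_j\ge\min\{1,c_d\}$. For $C_0$ large, $\Delta\le1$ implies $Bc_j\ge1$ and $b_{d+1}\ge B/\{2(d+1)(d+2)\}$. A union bound gives $\psi_{j+1}(\mu_t)\le\psi_j(\mu_t)\le M^jc_j$. We may therefore apply \eqref{eq:yy} with $Y=BM^dc_j$ at both indices $j'\in\{j,j+1\}$, and obtain
\begin{equation}\label{eq:psi}
|\psi_{j'}(\mu)-\psi_{j'}(\mu_t)|\le\Delta'c_j,\qquad \Delta'=C^kh\big(B\min\{1,c_d\}\big)^{-1/4}.
\end{equation}
The cases $j'=0$ and $j'=n+1$ are trivial, because $\psi_0=1$ and $\psi_{n+1}=0$.

Next,
\[
\psi_j(\mu)-\psi_{j+1}(\mu)=c_j\int(g/\theta)^j(1-g)^{n-j}\mu(dg),
\]
so each of these integrals is within $2\Delta'$ of its value under $\mu_t$. The identity
\[
(g/\theta)^l(1-g)^{n-d}=\sum_{j=l}^{d}\binom{d-l}{j-l}\theta^{j-l}(g/\theta)^j(1-g)^{n-j}
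\]
then bounds the left side of \eqref{eq:momA} by $2^{d+1}\Delta'$.

Finally, $n\int g\,d\mu=\sum_{j=1}^n\psi_j(\mu)$. By \eqref{eq:psi} and $c_j\le(n\theta)^j/j!$,
\[
n\int g\,d(\mu-\mu_t)\ge-\Delta'\sum_{j=1}^dc_j-\sum_{j>d}M^jc_j
\ge-\Delta'n\theta e^M-\frac{(Mn\theta)^{d+1}e^{M^2}}{(d+1)!}.
\]
Dividing by $n\theta$ and taking $C_0$ large enough proves both claims.
\end{proof}

\begin{theorem}\label{th:ach}
Let Assumption~\ref{as:power} hold with $\lambda\to0$. Fix $k$ such that $\rho_k<\alpha$, $n\ge2k-1$, and $B\lambda^{2k-1}\to\infty$. Let $\delta\to0$ with $\log^4(1/\delta)=o(B\lambda^{2k-1})$. Fix $a\in(0,a_k)$ with $\liminf\Pi(a)>0$. Then the algorithm satisfies
\[
\Pb\{F_0(\hat\tau)\ge\tau(a)\}\to1,\qquad \TDP\ge\Pi(a)-o_P(1).
\]
With probability tending to one, it makes every rejection of the global BH procedure of size $a$ run on the true p-values.
\end{theorem}

A suitable $\delta$ always exists. The default $\delta=1/B$ works whenever $B\lambda^{2k-1}\gg\log^4B$.

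\begin{proof}
Take $F_0=U$, $t=\tau(a)$, $\theta=G(t)$, and $d=2k-1$. By \eqref{eq:match}, $n\theta\asymp\lambda$ and $G_i(t)\le M\theta$. Since $c_d\ge(n\theta/d)^d$, Lemma~\ref{lem:mom} applies with $\Delta\to0$. Also $\Pb(\Ec)\to1$.

Choose $\bar\rho>\rho_k$ with $a+(1-a)\bar\rho<\alpha$. By \eqref{eq:rho}, some polynomial $q$ of degree less than $k$ has $\int(w-\bar\rho)q(w)^2\nu(dw)<0$. Define
\begin{equation}\label{eq:I}
I(\mu)=\int\big(w(g)-\bar\rho\big)\,q(w(g))^2\,(1-g)^{n-d}\,\mu(dg),\qquad w(g)=\frac{g/\theta-a}{1-a}.
\end{equation}
By \eqref{eq:match}, $w(G_i(t))=W_i$. The weight $(1-g)^{n-d}$ tends to one uniformly on the support of $\mu_t$. The law of large numbers therefore shows that $I(\mu_t)$ converges in probability to a negative constant.

The integrand in \eqref{eq:I} is $(1-g)^{n-d}$ times a fixed polynomial of degree at most $d$ in $g/\theta$. By \eqref{eq:momA}, with probability tending to one, $I(\mu)<0$ for all plausible $\mu$. Each such $\mu$ must put mass on $\{w(g)<\bar\rho\}$. Together with \eqref{eq:momB} and the plausibility of $\mu_t$, this gives
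\[
u\le m\theta\{a+(1-a)\bar\rho\},\qquad v=m\theta\{1+o_P(1)\}.
\]
We have $m\theta\asymp s$ and $s\ge B\lambda^{2k-1}\gg h$, so the terms $z_0$ in \eqref{eq:accept} are $o_P(\sqrt{m\theta})$. Hence $t$ is accepted, and $\hat\tau>t$, with probability tending to one. A fraction $F(t)+o_P(1)$ of the alternatives lie below $t$, which proves the first two claims.

For the last claim, apply the above to some $a'\in(a,a_k)$. We have $N^{-1}\sum_iG_i\le G\max\{1,N^{-1}\sum_iW_i\}$. So \eqref{eq:event} gives $R(x)\le\{1+o_P(1)\}mG(x)$, uniformly in $x\ge\tau(a')$. Every $x>\tau(a')$ satisfies $x>a'G(x)$. With probability tending to one, $mx>aR(x)$ for all such $x$, and the BH threshold is then at most $\tau(a')<\hat\tau$.
\end{proof}

\begin{remark}
The nodes may first round their statistics up to a common grid whose cells have null probability at most $1/m$. Theorem~\ref{th:valid} allows discrete laws. In the proof above, $t$ is replaced by the next grid point $\tilde t$ and $a$ by $\tilde t/G(\tilde t)\le a+o(1)$. For statistics in $[0,1]$ whose null density has a known bound polynomial in $m$, each reply thus takes $O(\log m)$ bits.
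\end{remark}

\subsection{Optimality}

The converse uses a second network, which looks the same to the center but counts some of the signal as background. Since $F_0^{-1}$ can be absorbed into the protocol, we work on the p-value scale.

Let $\nu'$ be a law with mean one and bounded support in $[\rho,\infty)$, where $0\le\rho\le1$. Draw $W_i\sim\nu'$ independently. For each hypothesis at node $i$, draw independently
\[
H'\sim\mathrm{Bernoulli}\Big(\frac{\eps(W_i-\rho)}{1-\eps\rho}\Big),\qquad D\sim\mathrm{Bernoulli}(\eps\rho),
\]
and set $H=H'\vee D$. Draw $P$ from $F$ if $H=1$ and from $U$ otherwise. We call this the \emph{twin} network and denote its law by $\Pb'$. It can be read in two ways.
\begin{itemize}
\item Since $\Pb'(H=1\mid W_i)=\eps W_i$, the pairs $(P,H)$ follow Assumption~\ref{as:power} with $\nu'$ in place of $\nu$. We keep $S$ and $V$ for the counts defined by $H$.
\item Given the $W_i$, the pairs $(P,H')$ follow Assumption~\ref{as:model}, with alternative $F$ and null
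\begin{equation}\label{eq:twin}
F_0'=(1-\eps\rho)U+\eps\rho F=(1-\rho)U+\rho G\le F .
\end{equation}
We write $V'$ and $\FDP'$ for the quantities defined by $H'$.
\end{itemize}
An error guarantee over Assumption~\ref{as:model} therefore applies to $\FDP'$ under $\Pb'$.

Two observations will be used to compare the networks. First, let $L$ be the number of hypotheses with $H=1$ at a node. Given $L$, the law of the node's data $(P,H)$ does not depend on the mixing law. Second, list the polled nodes in order of polling, followed by the others in order of index. The nodes are i.i.d.\ and each choice uses only earlier replies, so the data in this order are still i.i.d.\ and independent of the shared randomness.

\begin{theorem}\label{th:conv}
Let Assumption~\ref{as:power} hold with $\lambda\to0$. Fix $k\ge1$ such that $n\le2k$ or $B\lambda^{2k+1}=O(1)$. Fix $a\in[0,1)$ with $\rho_k+(1-\rho_k)a>\alpha$, and fix $\gamma>\limsup\Pi(a)$. There is $\eta>0$ such that every sequence of protocols with budget $B$ has the following properties, where suprema are over the models of Assumption~\ref{as:model}.
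\begin{itemize}
\item[(a)] If $\Pb(\TDP\ge\gamma)\to1$, then $\liminf\,\sup\FDR\ge\alpha+\eta$.
\item[(b)] If $\sup\Pb(\FDP\ge\alpha+\eta)\to0$, then $\Pb(\TDP\ge\gamma)\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $\gamma\le1$. Choose $\gamma>\gamma_1>\gamma_2>\gamma_3>\limsup\Pi(a)$. By Lemma~\ref{lem:quad}, there is a twin in which $\nu'$ and $\nu$ have the same moments up to order $2k$, and $\rho$ is so close to $\rho_k$ that $\rho+(1-\rho)a=\alpha+2\eta$ with $\eta>0$. Enlarge $M$ so that it bounds both supports.

\emph{Step 1: power carries over to the twin.} In the order described above, let $\tilde\Pb$ be the law under which the first $B$ nodes use $\nu'$ and the others use $\nu$. By Lemma~\ref{lem:count}, both $\chi^2$ divergences for a single node are $O(\lambda^{2k+1})$, and they vanish if $n\le2k$. The two likelihood ratios between $\Pb$ and $\tilde\Pb$ thus have second moments $(1+\chi^2)^B=O(1)$. By the Cauchy--Schwarz inequality, a sequence of events has vanishing probability under $\Pb$ if and only if it does under $\tilde\Pb$.

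Now couple $\tilde\Pb$ and $\Pb'$. Use the same randomness and the same polled data, so that the broadcasts agree. At each other node, couple the two counts $L,L'$ maximally, and use the same data when $L=L'$. Only nodes with $L\ne L'$ can contribute differently to $S$. If $p,p'$ are the laws of the counts, the expected absolute difference of the two values of $S$ is at most
\[
N\,\E\big[(L+L')\mathbf 1\{L\ne L'\}\big]=N\sum_\ell\ell\,|p(\ell)-p'(\ell)|=O(N\lambda^2)=o(s),
\]
by Lemma~\ref{lem:count}. Since $m_1/s\to1$ in probability, we conclude that
\begin{align}
\Pb(\TDP\ge\gamma)\to1&\ \Longrightarrow\ \tilde\Pb(S\ge\gamma_1s)\to1\ \Longrightarrow\ \Pb'(S\ge\gamma_2s)\to1,\label{eq:tr1}\\
\Pb'(S\ge\gamma_2s)\to0&\ \Longrightarrow\ \tilde\Pb(S\ge\gamma_1s)\to0\ \Longrightarrow\ \Pb(\TDP\ge\gamma)\to0.\label{eq:tr2}
\end{align}

\emph{Step 2: a fraction $\rho$ of these discoveries are false in the twin.} Work under $\Pb'$. The expected number of hypotheses with $H=1$ at nodes with $L\ge2$ is at most $N\,\E L(L-1)=o(s)$. Condition on all pairs $(P,H)$ and on the randomness, which fixes the rejections. At a node with $L=1$, the hypothesis with $H=1$ has $H'=0$ with probability
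\[
\frac{\eps\rho\,(1-\eps\rho)^{-1}\int(1-\eps w)^{n}\,\nu'(dw)}{\int\eps w(1-\eps w)^{n-1}\,\nu'(dw)}\longrightarrow\rho,
\]
independently across nodes. Moreover, $H=0$ implies $H'=0$. Since $S=O_P(s)$, Chebyshev's inequality gives
\begin{equation}\label{eq:Vp}
V'\ge V+\rho S-o_P(s).
\end{equation}

\emph{Step 3: conclusion.} Choose $t$ with $F(t)=\gamma_3$. For large $m$ we have $t>\tau(a)$, so $t/G(t)>a$. On the event $\{S\ge\gamma_2s\}$, Lemma~\ref{lem:np} applied with $\nu'$ gives $V/R\ge a-o_P(1)$. On the same event, \eqref{eq:Vp} gives
\[
\FDP'\ge\rho+(1-\rho)\frac VR-o_P(1)\ge\alpha+2\eta-o_P(1).
\]
Hence $\Pb'(S\ge\gamma_2s,\ \FDP'<\alpha+\eta)\to0$. Now (a) follows from \eqref{eq:tr1} and (b) from \eqref{eq:tr2}.
\end{proof}

Define the \emph{optimal power} $\Pi^*$ as the supremum of those $\gamma\ge0$ for which some sequence of valid protocols with budget $B$ has $\Pb(\TDP\ge\gamma)\to1$. These protocols may be tuned to $\nu$, $\eps$, $F_0$, and $F$.

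\begin{corollary}\label{cor}
Let Assumption~\ref{as:power} hold with $\lambda\to0$, and let $k\ge1$ satisfy both of the following:
\begin{itemize}
\item[(i)] $k=1$, or else $n\ge2k-1$ and $B\lambda^{2k-1}\to\infty$;
\item[(ii)] $n\le2k$ or $B\lambda^{2k+1}=O(1)$.
\end{itemize}
If $\rho_k>\alpha$, then $\Pi^*=0$. If $\rho_k<\alpha$ and $\Pi$ converges pointwise to a function $\Pi_\infty$ that is continuous at $a_k$, then
\[
\Pi^*=\Pi_\infty\Big(\frac{\alpha-\rho_k}{1-\rho_k}\Big),
\]
and the algorithm attains this power with $\delta$ as in Theorem~\ref{th:ach}.
\end{corollary}

\begin{proof}
If $\rho_k>\alpha$, use Theorem~\ref{th:conv}(a) with $a=0$. Otherwise let $a\downarrow a_k$ in Theorem~\ref{th:conv}(a) for the upper bound. The lower bound is trivial if $\Pi_\infty(a_k)=0$. If not, it follows from Theorems~\ref{th:valid} and~\ref{th:ach} on letting $a\uparrow a_k$.
\end{proof}

\begin{remark}
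By Theorem~\ref{th:conv}(b), the same value is the largest limit of $\E(\TDP)$ among protocols with $\sup\Pb(\FDP>\alpha)\to0$. This class contains our algorithm when $\delta\to0$.
\end{remark}

\begin{remark}
For $B=N$, the condition $B\lambda^{2k-1}\to\infty$ reads $s\gg N^{1-1/(2k-1)}$. The steps of the centralized problem are therefore at $N^{2/3},N^{4/5},N^{6/7},\dots$ expected signals. If $s=O(N^{2/3})$, then $\Pi^*=0$ for every $\nu$ and $F$.
\end{remark}

\subsection{A Constant Number of Alternatives per Node}

When $\lambda\asymp1$, every moment eventually becomes available, and the question is how fast the global BH threshold can be approached. A \emph{threshold protocol} is one in which all nodes reject the statistics below a single broadcast value $T$.

\begin{theorem}\label{th:rate}
Let Assumption~\ref{as:power} hold with $\lambda\asymp1$, $B\to\infty$, $n\ge\log^3B$, and $\liminf\Pi(\alpha/2)>0$. Suppose that $\nu$ has a density on $[0,M]$ that is bounded above and bounded away from zero. Put $\omega=(\log\log B/\log B)^2$. There are positive constants $c_*$ and $C_*$ such that the following hold.
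\begin{itemize}
\item[(a)] The algorithm with $\delta=1/B$ has $\Pb\{F_0(\hat\tau)\ge\tau(\alpha-C_*\omega)\}\to1$.
\item[(b)] If a threshold protocol with budget $B$ has $\Pb\{F_0(T)\ge\tau(\alpha-c_*\omega)\}\to1$, then $\sup\Pb(\FDP>\alpha)\to1$, the supremum being over Assumption~\ref{as:model}.
\end{itemize}
\end{theorem}

\begin{proof}
Take $F_0=U$. The smallest zero of the degree $k$ Legendre polynomial, shifted to $[0,M]$, is of exact order $k^{-2}$ \cite[Sec.~6.21]{Szego}. Replacing a measure by a comparable one changes the quotient in \eqref{eq:rho} by a bounded factor. Hence $\rho_k\asymp k^{-2}$.

(a) Let $k=\lfloor\log B/(8\log\log B)\rfloor$ and $d=2k-1$. Then $C^k=B^{o(1)}$ for every constant $C$, while $d^d$ and $(2k)!$ both equal $B^{1/4+o(1)}$. Put $\bar\rho=C_1/k^2$, with $C_1$ chosen below, and let $a=\alpha-2\bar\rho$, $t=\tau(a)$, and $\theta=G(t)$. For large $m$ we have $a\ge\alpha/2$, so \eqref{eq:match} gives $n\theta\asymp1$ with constants that do not depend on $C_1$. Both error terms in Lemma~\ref{lem:mom} are at most $B^{-3/16+o(1)}$.

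Choose $q$ of degree less than $k$ with $\int_0^Mq^2dw=1$ and $\int_0^Mwq^2dw\le C/k^2$. Expanding $q$ in shifted Legendre polynomials shows that its coefficients have absolute sum at most $C^k$. The same bound holds for the polynomial in $g/\theta$ that appears in \eqref{eq:I}.

For $0\le g\le M\theta$, the weight $(1-g)^{n-d}$ lies in $[c,1]$. Therefore $\E I(\mu_t)\le(C-cC_1)/k^2\le-1/k^2$ when $C_1$ is large. As $I(\mu_t)$ is an average of $N\ge B$ i.i.d.\ terms bounded by $C^k$, it differs from its mean by $o_P(k^{-2})$. By \eqref{eq:momA}, on $\Ec$ all plausible $\mu$ have $|I(\mu)-I(\mu_t)|\le C^k\Delta=o(k^{-2})$. As in Theorem~\ref{th:ach}, with probability tending to one,
\[
u\le m\theta(a+\bar\rho)=m\theta(\alpha-C_1/k^2),\qquad v=m\theta\{1+o_P(k^{-2})\}.
\]
Here $m\theta\asymp N$, the terms $z_0$ are $O(\sqrt{\log N})$, and $\delta=o(k^{-2})$. So $t$ is accepted with probability tending to one. Since $k^{-2}\asymp\omega$, this proves (a).

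(b) Let $k=\lceil\log B/\log\log B\rceil$. The $k$-point Gauss quadrature of $\nu$ is a probability measure $\nu'$ on $[\rho_k,M]$ with the same moments as $\nu$ up to order $2k-1$ \cite[Sec.~3.4]{Szego}. Form the twin with this $\nu'$ and $\rho=\rho_k$. By Lemma~\ref{lem:count}, the two laws of the polled data are within total variation distance $BC^k/(2k)!=B^{-1+o(1)}$.

Choose $c_*$ so that $c_*\omega\le(1-\alpha)\rho_k/2$, and let $a=\alpha-c_*\omega$. Then $\Pb'\{T\ge\tau(a)\}\to1$. For $x\in[\tau(a),1]$ we have $x\ge aG(x)$, so \eqref{eq:twin} gives
\[
F_0'(x)/G(x)\ge\rho_k+(1-\rho_k)a\ge\alpha+(1-\alpha)\rho_k/2 .
\]
Given the $W_i$, the mean of $V'(x)$ is at least $m(1-M\eps)F_0'(x)$, and the mean of $R(x)$ is at most $mG(x)\{1+O_P(N^{-1/2})\}$. Both means are at least $cN$. Apply Lemma~\ref{lem:conc} with $h=\log N$. Uniformly over these $x$, and also for the left limits,
\[
\frac{V'(x)}{R(x)}\ge\frac{F_0'(x)}{G(x)}\Big\{1-M\eps-O_P\big(\sqrt{\log N/N}\big)\Big\}.
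\]
Since $\eps=O(\log^{-3}B)$ and $N\ge B$, the corrections are $o_P(\rho_k)$. Hence $\Pb'(\FDP'>\alpha)\to1$.
\end{proof}

\section{Examples}

We evaluate Corollary~\ref{cor} in two networks, with $\lambda\to0$.

\smallskip
\noindent\textbf{Example 1 (Active and quiet nodes).} An unknown fraction $\pi\in(0,1)$ of the nodes receive signals at a common rate, and the others receive none. Then $\nu$ has two atoms, at $0$ and $1/\pi$, so $\rho_2=0$ and $a_2=\alpha$. If $n\ge3$ and $B\lambda^3\to\infty$, the algorithm makes all the rejections of the global BH procedure at any fixed size below $\alpha$ at which that procedure has nonvanishing power. If $n\le2$ or $B\lambda^3=O(1)$, the optimal power is zero. In both cases almost every active node holds only nulls, so the two kinds of node cannot be told apart.

\smallskip
\noindent\textbf{Example 2 (Uniformly spread proportions).} The experiments in \cite{PX} take $\alpha=0.2$ and spread $r_1^{(i)}$ uniformly over an interval starting at zero. We keep this shape, so $\nu$ is uniform on $[0,2]$ and $1-\rho_k$ is the largest zero of the $k$-th Legendre polynomial. Take the logistic shift alternative $F(t)=(1+\sigma\eps)t/(t+\sigma\eps)$. Solving $t=aG(t)$ gives $\Pi_\infty(a)=\{1-\sigma(1-a)/a\}_+$. For $\sigma=0.01$ and $n\to\infty$, the steps are as follows.
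\begin{center}
\begin{tabular}{c|cccccc}
step $k$ & 2 & 3 & 4 & 5 & 6 & null known\\\hline
reached when $B\gg$ & $\lambda^{-3}$ & $\lambda^{-5}$ & $\lambda^{-7}$ & $\lambda^{-9}$ & $\lambda^{-11}$ & \\
$\rho_k$ & 0.423 & 0.225 & 0.139 & 0.094 & 0.068 & \\
BH size & -- & -- & 0.071 & 0.117 & 0.142 & 0.200\\
power & 0 & 0 & 0.869 & 0.925 & 0.940 & 0.960
\end{tabular}
\end{center}

\section{Discussion}

In \cite{PX}, unequal proportions of nulls are a mismatch to be corrected. When the null is unknown, they are what makes discovery possible. For sparse networks, their value is given exactly by the numbers $\rho_k$, and the communication budget determines $k$.

The results have three main limitations. First, the guarantee is for the mixture model. It does not hold conditionally on which hypotheses are true, and it requires a common null and independence within nodes. Node-specific noise also produces coincidences, which the algorithm would attribute to signals. Second, the lower bounds on $B$ concern polling. If nodes may speak unprompted, silence carries information, and only the bounds for $B=N$ apply. Third, the power statements are asymptotic, and the higher steps need very large networks. The corresponding trade-offs for fixed hypotheses and for local dependence remain open.

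\appendix

This appendix proves a uniform concentration bound, two facts about moment matching, and a Neyman--Pearson bound for arbitrary rejection rules.

\begin{lemma}\label{lem:conc}
Let $Z(t)$ be a bounded, nonnegative, nondecreasing process that satisfies \eqref{eq:mgf}, and let $\zeta(t)=\E Z(t)$. For any $h>0$, with probability at least $1-2e^{-h}$,
\[
\big|\sqrt{Z(t)}-\sqrt{\zeta(t)}\big|\le3+\sqrt{h+2\log\big(2+\sqrt{Z(t)\wedge\zeta(t)}\big)}\qquad\text{for all }t.
\]
\end{lemma}

\begin{proof}
We have $y\log(y/\zeta)-y+\zeta\ge(\sqrt y-\sqrt\zeta)^2$. By the Chernoff bound, a variable with mean $\zeta$ that satisfies \eqref{eq:mgf} has each of the events $\sqrt Z\ge\sqrt\zeta+x$ and $\sqrt Z\le\sqrt\zeta-x$ with probability at most $e^{-x^2}$.

For an integer $\ell\ge0$, the set $\{t:\ell\le\sqrt{\zeta(t)}<\ell+1\}$ is an interval. If it is nonempty, the infimum and supremum of $Z$ on it are monotone limits. They therefore satisfy \eqref{eq:mgf}, with means in $[\ell^2,(\ell+1)^2]$. Apply the lower tail bound to the infimum and the upper tail bound to the supremum, with $x^2=h+2\log(2+\ell)$. The failure probabilities sum to at most $2e^{-h}\sum_\ell(2+\ell)^{-2}\le2e^{-h}$. Outside these events, for all $t$,
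\[
r:=\big|\sqrt Z-\sqrt\zeta\big|\le1+\sqrt{h+2\log(2+\sqrt\zeta)}\le1+\sqrt{A+r},
\]
where $A=h+2\log(2+\sqrt{Z\wedge\zeta})$. If $r>3+\sqrt A$, then $(r-1)^2-r>r(r-3)>A$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:quad}
For every $k\ge1$ and $\eta>0$, there are $\rho\ge0$ with $\rho_k-\eta\le\rho\le\rho_k$ and a finitely supported law $\nu'$ on $[\rho,\infty)$ that has the same moments as $\nu$ up to order $2k$.
\end{lemma}

\begin{proof}
If $\nu$ has at most $k$ support points, take $\nu'=\nu$ and $\rho=\rho_k$. Otherwise $\rho_k>0$, and orthonormal polynomials $q_0=1,q_1,\dots,q_k$ exist. The Jacobi matrix $J=(\int wq_iq_j\,d\nu)_{0\le i,j\le k}$ is symmetric and tridiagonal. For $j\le k$, the vector $J^je_0$ lists the coefficients of $w^j$ in this basis. Hence $(J^j)_{00}=\int w^jd\nu$ for $j\le2k$.

These entries do not involve $J_{kk}$, because a walk from $0$ to $0$ that uses the loop at $k$ has length at least $2k+1$. The leading $k\times k$ block of $J$ has smallest eigenvalue $\rho_k$, by \eqref{eq:rho}. Fix $\rho\in[0,\rho_k)$ with $\rho\ge\rho_k-\eta$. By the Schur complement criterion, $J-\rho I$ becomes positive definite when $J_{kk}$ is increased enough. Let $\nu'$ be the spectral measure of the modified matrix at $e_0$.
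\end{proof}

\begin{lemma}\label{lem:count}
Let $\nu,\nu'$ be laws on $[0,M]$ with mean one and the same moments up to order $K\ge1$. Let $p,p'$ be the corresponding laws of $\Bin(n,\eps W)$, where $\eps M\le1$. Then $p=p'$ if $n\le K$, and in general
\[
\sum_\ell(1+\ell)\,|p(\ell)-p'(\ell)|\le\sum_{j>K}(1+j)\frac{(2M\lambda)^j}{j!}.
\]
If $K$ and $M$ are fixed and $\lambda\to0$, both $\chi^2$ divergences between $p$ and $p'$ are $O(\lambda^{K+1})$.
\end{lemma}

\begin{proof}
Expanding $(1-\eps w)^{n-\ell}$ gives
\[
p(\ell)-p'(\ell)=\sum_{j=\ell}^n(-1)^{j-\ell}\binom j\ell\binom nj\eps^j\int w^j\,d(\nu-\nu').
\]
The integral vanishes for $j\le K$ and is at most $M^j$ in absolute value. The first two claims follow, the second by summing over $\ell\le j$.

Since $\binom j\ell\binom nj=\binom n\ell\binom{n-\ell}{j-\ell}$, we also have
\[
|p(\ell)-p'(\ell)|\le\binom n\ell(\eps M)^\ell(M\lambda)^{(K+1-\ell)_+}e^{M\lambda}.
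\]
By Jensen's inequality, $p(\ell)$ and $p'(\ell)$ are at least $\binom n\ell\eps^\ell(1-\eps M)^n$, and $(1-\eps M)^n\to1$. The $\ell$-th term of either divergence is thus at most $C(M^2\lambda)^\ell(M\lambda)^{2(K+1-\ell)_+}/\ell!$. The exponent of $\lambda$ is at least $K+1$ in every term, so the sum is $O(\lambda^{K+1})$.
\end{proof}

\begin{lemma}\label{lem:np}
Let Assumption~\ref{as:power} hold with $\lambda\to0$. Fix $0<\gamma_3<\gamma_2<1$, and let $F(t)=\gamma_3$. For any rejection rule based on all the p-values and independent randomness, and any $\eta>0$,
\[
\Pb\Big\{S\ge\gamma_2s,\ \ \frac VR<\frac{(1-\eps)t}{G(t)}-\eta\Big\}\to0 .
\]
\end{lemma}

\begin{proof}
Let $f$ be the nonincreasing density of $F$, and put $\phi=\eps f/(1-\eps+\eps f)$. Then $\phi$ is nonincreasing, $0\le\phi\le1$, and $\int_0^1\phi\le\eps/(1-\eps)$. We first show that
\begin{equation}\label{eq:post}
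S=\sum_{\text{rejected}}\phi(P^{(i)}_l)+o_P(s).
\end{equation}
Given the p-values and the randomness, the vectors $H^{(i)}$ are independent. The conditional variance of $S$ has expectation at most $N\,\E L^2=O(s)$. So $S$ is within $O_P(\sqrt s)$ of the sum, over the rejected hypotheses, of the posterior probabilities of $H=1$.

Consider one node. Let $\pi_l$ be these posterior probabilities, and let $\xi_l$ be the sign of $\pi_l-\phi(P_l)$. Then
\[
\E\sum_l|\pi_l-\phi(P_l)|=\E\sum_l\xi_l\{H_l-\phi(P_l)\}.
\]
Keep the functions $\xi_l$ fixed. The sum on the right would have mean zero if $\nu$ were the point mass at one, since $\phi(P_l)$ is then the posterior probability. Its mean given $L=\ell$ does not depend on $\nu$, and is at most $2\ell+\lambda/(1-\eps)$ in absolute value. By Lemma~\ref{lem:count} with $K=1$, the expectation is $O(\lambda^2)$. As $N\lambda^2=o(s)$, this proves \eqref{eq:post}.

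Let $\bar\phi=\eps F(t)/G(t)$, which is the average of $\phi$ over $[0,t]$ under $G$. Then $y:=\phi(t)/\bar\phi\in[0,1]$. The sum $Y=\sum_{i,l}\{\phi(P^{(i)}_l)-\phi(t)\}_+$ has mean
\[
m\{\eps F(t)-\phi(t)G(t)\}=(1-y)\gamma_3s .
\]
Given $W_i$, the terms at node $i$ are i.i.d.\ in $[0,1]$ with mean $O(\eps)$. Their sum has second moment $O(\lambda)$, so $Y$ has variance $O(s)$. By \eqref{eq:post}, $S-\phi(t)R\le Y+o_P(s)$, which rearranges to
\[
y\,(S-\bar\phi R)+(1-y)(S-\gamma_3s)\le o_P(s).
\]
Now $1-\bar\phi=(1-\eps)t/G(t)$. On the event in the lemma, $S-\bar\phi R>\eta R\ge\eta\gamma_2s$ and $S-\gamma_3s\ge(\gamma_2-\gamma_3)s$. The left side above is then at least a fixed positive multiple of $s$, so the event has vanishing probability.
\end{proof}

\end{document}
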